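# The limiting error of Lagrange multiplier diffusions for global optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an annealed diffusion for constrained global optimization in which a Lagrange multiplier restores feasibility and the noise acts in all directions. We consider one linear constraint and a feasible set of dimension $d\ge2$. The objective is a quadratic plus a compactly supported function from a fixed, sufficiently large ball of $C^k$, and is Morse on the feasible set. The multiplier may depend on the problem and on the past, provided that it contracts the constraint residual at a rate between $1$ and $\tau$. We construct problems on which all such diffusions converge to the same wrong local minimum, however large the logarithmic cooling constant. If $2\le k<d$, the error is at least $1/2$ for every $\tau$. If $k>d$, the worst-case error has exact order $\tau^{-2}$, which a constant rate attains under slow enough cooling. In particular, the convergence theorem stated for this diffusion by Parpas, Rustem and Pistikopoulos fails.

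## 1 Introduction

We discuss the accuracy of a stochastic method for the problem

$$P^*=\min_z f(z)\quad\text{s.t.}\quad g(z)=0. \tag{1.1}$$

Parpas, Rustem and Pistikopoulos [1] solve the subproblems of their algorithm for robust chance constraints by following the diffusion

$$dZ=-\big(\nabla f(Z)+\nabla g(Z)^T\lambda\big)dt+\sqrt{2T(t)}\,dB,\qquad T(t)=\frac{c}{\log(2+t)}, \tag{1.2}$$

$$\lambda=[\nabla g\nabla g^T]^{-1}\big[g+T\Delta g-\nabla g\nabla f\big]. \tag{1.3}$$

We have inserted a factor 2 in the noise, which for a linear constraint only rescales $c$. The multiplier is designed so that $dg/dt=-g$ in the absence of noise. Theorem 2.2 of [1] states that, for large $c$, the law of $Z(t)$ concentrates on the global minimizers of (1.1). The convergence analysis of the chance constrained algorithm invokes that theorem.

Without constraints, such convergence is classical [2, 3]. The noiseless flow, with $dg/dt=-\tau g$ for a gain $\tau>0$, is studied in [4]. For linear constraints, [5] projects the dynamics onto the feasible set, and recent samplers for nonlinear constraints project the noise onto the tangent space [6, 7]. In (1.2) the noise is not projected. The proof for this case is deferred in [1], and a convergence analysis of a multiplier diffusion later appeared in [8]. Our statements concern the equations as given in [1].

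We show that (1.2)–(1.3) can converge to a point that is not a global minimizer, already in $\mathbb R^3$ with a linear constraint. The main question is then how much can be recovered by a larger gain, or by a gain chosen adaptively. The answer depends on how the smoothness $k$ of the objective compares with the dimension $d$ of the feasible set.

- For $k>d$, gains up to $\tau$ reduce the worst-case error to order $\tau^{-2}$ and no further.
- For $2\le k<d$, the worst-case error stays above a positive constant for every $\tau$. Since [1] assumes two derivatives, this is its setting as soon as $d\ge3$.

For $k=d$ we prove only the lower bound $\tau^{-2}$.

Several ideas that we use are due to others. That unevenly distributed noise can change the preferred well is Landauer's blowtorch effect [9]. It drives the two-temperature ratchets surveyed in [10], and has been observed for stochastic gradient methods [11]. Non-gradient diffusions with small noise are described by Freidlin and Wentzell [12], and under annealing by Hwang and Sheu [13]. We also use a version of Whitney's function that is not constant on a connected set of critical points [14]. The contribution here is a ratchet that works against all admissible multipliers at once, its combination with Whitney's example, and the matching upper bound. We know of no earlier bounds on the limiting error of (1.2).

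Section 2 states the results and explains the ratchet. Section 3 describes how a ratchet is built into a given landscape, and Section 4 gives the hard problems. The probabilistic arguments and the upper bound are in an appendix.

## 2 A Class of Multiplier Diffusions

### 2.1 Admissible multipliers

Write $z=(x,y)\in\mathbb R^d\times\mathbb R$, let $g(z)=y$, and put $f_0(x)=f(x,0)$. We identify $x$ with the feasible point $(x,0)$. Let $\mathcal F_k(L)$ consist of the functions $f=\frac12|z|^2+w$ such that:

- $w$ is $C^\infty$ and supported in $\{|x|\le1,\ |y|\le1\}$;
- the derivatives of $w$ of orders $0,\dots,k$ have norm at most $L$;
- $f_0$ is a Morse function.

The choice $\lambda=\kappa(t)y-\partial_yf$ turns (1.2) into

$$dZ=b_{\kappa(t)}(Z)\,dt+\sqrt{2T(t)}\,dB,\qquad b_\kappa(z)=-\big(\nabla_xf(z),\ \kappa y\big). \tag{2.1}$$

A *$\tau$-diffusion* is a solution of (2.1), started from any fixed point, where $\kappa(t)$ is any progressively measurable process with values in $[1,\tau]$. Thus the gain may use the whole past and complete knowledge of $f$. The rule (1.3) is $\kappa\equiv1$.

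### 2.2 Error bounds

**Theorem 2.1.** *Let $d,k\ge2$ be integers. There are $L_0,c_1>0$, depending only on $d$ and $k$, with the following property. For every $\tau\ge1$ there are $f\in\mathcal F_k(L_0)$ and a local minimizer $z^\dagger$ of (1.1) such that every $\tau$-diffusion with $c\ge1$ converges to $z^\dagger$ in probability, and*

$$f(z^\dagger)-P^*\ \ge\ \begin{cases}1/2,&k<d,\\ c_1\tau^{-2},&k\ge d.\end{cases}$$

**Theorem 2.2.** *Let $k>d\ge2$, $f\in\mathcal F_k(L)$ and $\kappa\equiv\tau\ge1$. There is $\hat c=\hat c(f,\tau)$ such that, for $c\ge\hat c$, $Z(t)$ converges in probability to a finite set of feasible points on which $f\le P^*+C\tau^{-2}$. The constant $C$ depends only on $d$, $k$ and $L$.*

It is instructive to compare the plain penalty $\lambda=\tau y$, which is not of the above form. Its drift is the negative gradient of $f+\tau y^2/2$, so [3] applies. Since $f\ge f_0-L|y|$, the minimizers of this function satisfy $|y|\le2L/\tau$ and $f_0(x)\le P^*+L^2/(2\tau)$ in every dimension. In the worst case, the multiplier therefore improves on the penalty when $k>d$, and is far worse when $k<d$.

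### 2.3 Costs and traps

Define the cost of moving from $z$ to $z'$ by

$$S(z,z')=\inf_\zeta\ \frac14\int\max_{1\le\kappa\le\tau}\big|\dot\zeta-b_\kappa(\zeta)\big|^2dt,$$

where $\zeta$ is a Lipschitz path from $z$ to $z'$ of any finite duration. The cost satisfies the triangle inequality, and $S(z,z')\le C|z-z'|$ on bounded sets. We may therefore use paths that reach their endpoints only asymptotically.

Trajectories of $-\nabla f_0$ cost nothing, so every feasible point can reach a local minimizer at zero cost. A feasible path $\xi$, run at speed $|\nabla f_0|+\epsilon$, has cost tending to $\frac12\int(|\nabla f_0||d\xi|+\nabla f_0\cdot d\xi)$ as $\epsilon\to0$. Consequently, if $G$ is a function such that $-\nabla G$ is a nonnegative multiple of $\dot\xi$ along the path, the cost between its endpoints is at most

$$\int|\nabla(f_0-G)|\,|d\xi|. \tag{2.2}$$

Put $H_\kappa U=|\nabla U|^2+b_\kappa\cdot\nabla U$. A *trap of height $u>0$* is a compact set $K$, together with a function $U$ smooth near $K$, such that:

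- $0\le U\le u$ on $K$, and $U=u$ on $\partial K$;
- $H_\kappa U<0$ on $K\cap\{U>0\}$ for all $\kappa\in[1,\tau]$.

Its *bottom* is $K\cap\{U=0\}$.

One trap is always available. Let $U_0=\sigma(|x|)+y^2/4$, where $\sigma$ is smooth and convex, $\sigma''$ is bounded, $\sigma=0$ on $[0,1]$, and $0<\sigma'(t)\le t/2$ for $t>1$. Since $\nabla_xf=x$ for $|x|\ge1$,

$$H_\kappa U_0\le-\tfrac12U_0. \tag{2.3}$$

Thus $K_0=\{U_0\le u\}$ is a trap for every $u$. Its bottom $M_0$ is the feasible unit ball.

**Proposition 2.3.** *Let $\beta<u\le c$. Let $K_0,K_1,\dots,K_N$ be traps of height $u$, with $K_0$ as above and with bottoms $M_0,\dots,M_N$. Suppose that $M_N=\{z^\dagger\}$, and that for $i<N$ every point of $M_i$ can reach $M_{i+1}$ at cost less than $\beta$. Then every $\tau$-diffusion converges to $z^\dagger$ in probability.*

The proof is in the appendix.

### 2.4 A ratchet

The intuitive idea is as follows. In (2.1) the residual $y$ fluctuates without feeling the gradient of $f$, but it still pushes $x$. If $f$ contains the term $x_1y/2$, then slopes in direction $e_1$ become slightly easier to climb. We build a valley whose forward barriers rise along $e_1$ and whose backward barriers are perpendicular to $e_1$.

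Let $\Gamma$ be a smooth embedded curve in $\mathbb R^d$, parametrized by arclength, and let

$$p_0<m_1<p_1<\dots<m_N<p_N.$$

For $x$ near the curve, let $\Gamma(s(x))$ be the nearest point and $n(x)$ the distance to it. Fix $0<h\le1/20$ and $\omega>0$, and put $\eta=1/(100\tau^2)$. Suppose that $s$ and $n^2$ are smooth near the tube $\{p_0\le s\le p_N,\ \omega n^2\le2h\}$. Suppose also that there, for $|y|\le1/2$,

$$f(x,y)=\varphi(s)+\omega n^2+\tfrac12y^2+\tfrac12x_1y. \tag{2.4}$$

We require four conditions.

**(R1)** $\varphi'<0$ on each $(p_{i-1},m_i)$, $\varphi'>0$ on each $(m_i,p_i)$, and $|(\varphi'\Gamma')'|\le1$.

**(R2)** On each descent $[p_{i-1},m_i]$, and on the last ascent $[m_N,p_N]$, we have $\Gamma'\perp e_1$ and $\varphi$ changes by at least $h$.

**(R3)** On every other ascent, $\varphi$ rises by some $h_i\le(1+\eta)h$. At least half of the rise occurs where $\Gamma'=\pm e_1$.

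**(R4)** Every local minimizer of $f_0$ can reach $\Gamma((p_0,p_N))$ at cost at most $h/2$.

**Proposition 2.4.** *If $f\in\mathcal F_2(L)$ satisfies these conditions, then every $\tau$-diffusion with $c\ge h$ converges to $\Gamma(m_N)$ in probability.*

*Proof.* Choose $(1-\eta^2)h<\beta<u<h$. We verify the hypotheses of Proposition 2.3.

We first construct the traps. For $1\le i\le N$, take a smooth function $\vartheta$ that vanishes on $[m_i,m_N]$ and lies in $(0,1)$ elsewhere. Define $\Theta$ on $[p_{i-1},p_N]$ by $\Theta(m_i)=0$ and $\Theta'=\vartheta\varphi'$. By (R2), we can choose $\vartheta$ so that $\Theta>u$ at both endpoints. Put

$$U_i=\Theta(s)+\tfrac12\omega n^2+\tfrac14y^2,\qquad K_i=\{p_{i-1}\le s\le p_N,\ U_i\le u\}.$$

Formula (2.4) holds on $K_i$, and $U_i=u$ on $\partial K_i$.

The vector $\nabla s$ is parallel to $\Gamma'(s)$ and orthogonal to $v=\nabla(\omega n^2)$. By (R2), $\Theta'\partial_1s=0$. Hence

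$$\begin{aligned}H_\kappa U_i&=-\vartheta(1-\vartheta)\varphi'^2|\nabla s|^2-\tfrac14|v|^2-\tfrac14yv_1-\big(\tfrac\kappa2-\tfrac14\big)y^2\\&\le-\vartheta(1-\vartheta)\varphi'^2|\nabla s|^2-\tfrac18\big(|v|^2+y^2\big).\end{aligned}$$

This is negative on $K_i\cap\{U_i>0\}$. Therefore $K_i$ is a trap, with bottom $M_i=\Gamma([m_i,m_N])$.

Next we bound the cost of an ascent $[m_i,p_i]$ with $i<N$. Let $q=\varphi'(s)\Gamma'(s)$ and $\mu=1/(16\tau^2)$, and follow the path

$$x=\Gamma(s),\qquad\dot s=\varphi'(s),\qquad y=-\mu q_1.$$

It leads from $\Gamma(m_i)$ to $\Gamma(p_i)$. By (R1), $|\dot y|\le\mu|q|$ and $|q|^2\le2h_i$, so that $|y|<1/2$. The cost per unit time is at most

$$\tfrac14\big|2q-\tfrac\mu2q_1e_1\big|^2+\tfrac14\mu^2(1+\tau)^2|q|^2\le\big(1+\tfrac{17}{16}\mu^2\tau^2\big)|q|^2-\tfrac\mu2q_1^2.$$

We have $\int|q|^2dt=h_i$, and $\int q_1^2dt\ge h_i/2$ by (R3). The total cost is therefore at most

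$$\big(1-\tfrac\mu4+\tfrac{17}{16}\mu^2\tau^2\big)h_i\le(1-\eta)h_i<\beta.$$

Sliding down the curve is free, so every point of $M_i$ reaches $M_{i+1}$ at cost less than $\beta$. For $i=0$ the same conclusion follows from (R4). ∎

Each step of the ratchet can gain height of order $h/\tau^2$. Large errors require many steps.

## 3 Description of the construction

We now build a ratchet into a landscape $F$ that is nearly flat along a chain of small cubes. Let $B_a$ be the open ball of radius $a$ about the origin of $\mathbb R^d$.

**Proposition 3.1.** *Let $d,k\ge2$ and $A\ge1$. There are $\epsilon_0,C>0$, depending only on $d,k,A$, for which the following holds.*

*Let $Q_1,\dots,Q_N$, $N\ge2$, be distinct closed cubes of an axis-parallel grid of mesh $r\le1$, with consecutive cubes sharing a facet. Let $O$ be the open $Ar$-neighbourhood of their union, and assume $\overline O\subset B_{1/2}$. Let $0<h\le\epsilon_0r^2$, and let $F\in C^\infty(\overline B_1)$ satisfy:*

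1. *$|D^jF|\le\epsilon_0\tau^{-2}hr^{-j}$ on $O$, for $1\le j\le k$;*
2. *$\Delta F<0$ at every critical point outside $O$;*
3. *$x\cdot\nabla F>0$ for $|x|\ge1/2$.*

*Then there is $f\in\mathcal F_k\big(C(1+\|F\|_{C^k}+hr^{-k})\big)$ with a local minimizer $z^\dagger$ of (1.1) to which every $\tau$-diffusion with $c\ge h$ converges in probability. Moreover,*

$$f(z^\dagger)-P^*\ge\min_{Q_N}F-\max_{Q_1}F.$$

*Proof.* Put $\epsilon=\epsilon_0\tau^{-2}$. The constants denoted by $C$ depend only on $d,k,A$, and $\epsilon_0$ is chosen small at the end.

**Step 0: The curve.** Draw a smooth embedded curve $\Gamma$ through the cubes in order. It passes from one cube to the next along a short segment that crosses their common facet perpendicularly at its centre. Otherwise it stays in the interiors of the cubes.

Along the curve define a smooth profile $\phi$. In a middle cube, $\phi$ rises from $1/4$ to $1$, falls to $0$, and rises to $1/4$. We arrange that:

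- the maximum and minimum are nondegenerate, and are the only critical points;
- both lie in the interior of one straight piece parallel to $e_2$;
- during the first rise, $\phi$ gains at least $2/3$ on a straight piece parallel to $e_1$.

In $Q_1$, the curve starts on its piece parallel to $e_2$, where $\phi$ falls from $10$ to its minimum $0$. In $Q_N$, it ends on that piece, where $\phi$ rises from its minimum $0$ to $10$. Let $p_0$ and $p_N$ be the points on these two end slopes where $\phi=1$.

Up to translation and scaling by $r$, finitely many patterns suffice, indexed by the entry and exit facets. We choose them so that $\phi$ is affine near each crossing, with a common slope. Then, for some $\rho=\rho(d)>0$, the normal discs of radius $\rho r$ form an embedded tube inside the cubes. On this tube put

$$\psi=\phi(s)+10n^2/(\rho r)^2.$$

We have $|D^j\psi|\le Cr^{-j}$ for $j\le k$, and $\psi\ge10$ on the boundary of the tube.

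**Step 1: The valley.** Take a smooth nondecreasing $\Psi$ with $\Psi(t)=t-7$ for $t\le5$ and $\Psi=0$ for $t\ge9$. Take a smooth cutoff $\chi_1$ equal to $1$ for $t\le5$ and to $0$ for $t\ge9$. Define

$$G=h\Psi(\psi),\qquad \tilde F=F+\chi_1(\psi)\big(F(\Gamma(s))-F\big),$$

with $G=0$ and $\tilde F=F$ outside the tube. By hypothesis 1, $|D^j\tilde F|\le C\epsilon hr^{-j}$ on $O$ for $1\le j\le k$.

Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,1/2]$ and to $0$ on $[3/4,\infty)$. Put

$$f_0=\chi(|x|)\big(\tilde F+G-\max F\big)+\big(1-\chi(|x|)\big)|x|^2/2.$$

On $\{\psi\le5\}$ we have $f_0=\varphi(s)+\omega n^2$, where

$$\varphi=F\circ\Gamma+h\phi+\text{const},\qquad\omega=10h/(\rho r)^2.$$

After rescaling length by $r$, the derivative of $\varphi/h$ is within $C\epsilon$ of that of $\phi$ in the $C^1$ norm. Hence $\varphi$ has the same pattern of nondegenerate critical points as $\phi$. They move by at most $C\epsilon r$, and each rise or fall changes by at most $C\epsilon h$. Also $|(\varphi'\Gamma')'|\le Ch/r^2$.

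For small $\epsilon_0$, conditions (R1)–(R3) therefore hold with $h'=(1-C\epsilon)h$ in place of $h$. The tube required in Section 2.4 lies in $\{\psi\le3\}$.

**Step 2: The other critical points.** By hypothesis 3 and $\chi'\le0$, the radial derivative of $f_0$ is positive for $|x|\ge1/2$. By hypothesis 2, $\Delta f_0<0$ at every critical point outside $O$. These properties survive small $C^2$ perturbations supported in $B_{1/2}$.

The critical points in $\{\psi\le5\}$ are nondegenerate. So an arbitrarily small perturbation, supported in $B_{1/2}\setminus\{\psi\le4\}$, makes $f_0$ a Morse function. After it, all local minimizers lie in $O$, and $|\nabla(f_0-G)|\le C\epsilon h/r$ on $O$.

**Step 3: Condition (R4).** From a local minimizer, travel within $O$ until first meeting $\{\psi\le9\}$. This can be done in length $Cr$, and $\nabla G=0$ along the way.

Then follow $-\nabla\psi$. Both $s$ and $n$ are monotone along this flow, and $s$ does not cross a critical point of $\phi$. The path thus has length at most $Cr$ and ends on $\Gamma((p_0,p_N))$. By (2.2), the total cost is at most $C\epsilon h\le h'/2$.

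**Step 4: The objective.** Put

$$f(x,y)=\tfrac12|z|^2+\chi(|y|)\Big(f_0(x)-\tfrac12|x|^2+\tfrac12\chi(|x|)x_1y\Big).$$

This function satisfies (2.4) and the stated norm bound. Proposition 2.4 gives convergence to $z^\dagger=\Gamma(m_N)\in Q_N$. To bound the error, compare $\varphi(m_N)$ with the value of $\varphi$ at the zero of $\phi$ in $Q_1$, and use $\phi\ge0$. ∎

## 4 Two hard problems

We prove Theorem 2.1 by choosing $F$. In both cases $h\le1$.

### 4.1 A short chain

Let $k\ge d$. Take $A=1$, $r=1/(20d)$, and $N=d+2$ cubes in a row, the first centred at the origin. Put

$$h=\epsilon_0r^2,\qquad F=\tfrac12\epsilon_0\tau^{-2}h|x|^2.$$

The hypotheses of Proposition 3.1 hold, and the norm bound depends only on $d$ and $k$. The error is at least

$$\tfrac12\epsilon_0\tau^{-2}hr^2\big((d+\tfrac12)^2-d/4\big)=c_1\tau^{-2}.$$

### 4.2 A chain along a Whitney arc

Let $2\le k<d$. It suffices to treat $k=d-1$. Put $\alpha=d-\frac12$.

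Assouad [15, Proposition 4.4] proved that $[0,1]$ with the metric $|t-t'|^p$ has a bi-Lipschitz embedding in $\mathbb R^d$ whenever $1/d<p<1$. Thus there is a curve $\gamma:[0,1]\to B_{1/8}$ with

$$|\gamma(t)-\gamma(t')|^\alpha\asymp|t-t'|.$$

Let $E$ be its image and $\delta(x)$ the distance to $E$. All implicit constants below depend only on $d$.

We need a Whitney function for $E$ that has no local minima away from $E$.

**Lemma 4.1.** *There is $F_*\in C^{d-1}(\overline B_1)$, smooth outside $E$, such that:*

- *$F_*(\gamma(t))=t$, and $|D^jF_*|\le C\delta^{\alpha-j}$ for $1\le j\le d-1$;*
- *$\Delta F_*<0$ at every critical point outside $E$;*
- *$x\cdot\nabla F_*>0$ for $|x|\ge1/2$.*

*Proof.* For $x\notin E$ and $i=0,1$, define

$$I_i(x)=\int_0^1t^i\,|x-\gamma(t)|^{-3\alpha}dt,\qquad R=I_0^{-1/2},\qquad F_*=I_1/I_0+\Lambda R,$$

where $\Lambda$ is a large constant.

Let $\gamma(t_x)$ be a point of $E$ nearest to $x$. Then $|x-\gamma(t)|^\alpha\asymp\delta^\alpha+|t-t_x|$. Integrating, with $t_x$ held fixed under differentiation, gives

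$$I_0\asymp\delta^{-2\alpha},\qquad|D^jI_0|\le C\delta^{-2\alpha-j},\qquad|D^j(I_1-t_xI_0)|\le C\delta^{-\alpha-j}.$$

Consequently, for $0\le j\le d-1$,

$$|D^j(I_1/I_0-t_x)|+|D^jR|\le C\delta^{\alpha-j}.$$

As $\alpha>d-1$, setting $F_*(\gamma(t))=t$ gives a $C^{d-1}$ function whose derivatives vanish on $E$.

Since $3\alpha>d-2$, the Laplacian of the kernel is positive, and $\Delta I_0\asymp\delta^{-2\alpha-2}$. Moreover,

$$\Delta R=-\tfrac12I_0^{-3/2}\Delta I_0+3|\nabla R|^2/R.$$

At a critical point of $F_*$ outside $E$ we have $|\nabla R|\le C\delta^{\alpha-1}/\Lambda$. There, for some $c_0>0$,

$$\Delta F_*\le(C-c_0\Lambda+C/\Lambda)\,\delta^{\alpha-2},$$

which is negative for large $\Lambda$.

Finally, $x\cdot(x-\gamma(t))>0$ for $|x|\ge1/2$. Hence $x\cdot\nabla R$ is bounded below by a positive constant there, and the last property also holds for large $\Lambda$. ∎

Take a small mesh $r$. The grid cubes that meet $E$ are connected through facets, because $E$ is connected and the cubes containing any one point are connected through facets. Among them choose a shortest chain $Q_1,\dots,Q_N$ with $\gamma(0)\in Q_1$ and $\gamma(1)\in Q_N$.

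Pick $t_i$ with $\gamma(t_i)\in Q_i$, $t_1=0$ and $t_N=1$. Then $|t_{i+1}-t_i|\le Cr^\alpha$, so every point of $E$ lies within $Cr$ of the chain. For a suitable $A=A(d)$, the set $O$ therefore contains $\{\delta\le r\}$. Also $\delta\le Cr$ on $O$.

By mollifying and cutting off, choose a smooth $F$ that equals $F_*$ on $\{\delta\ge r\}$ and satisfies $\|F-F_*\|_{C^{d-1}}\le r^\alpha$. Put $h=r^{d-3/4}$. On $O$,

$$|D^jF|\le Cr^{\alpha-j}=Cr^{1/4}hr^{-j},\qquad1\le j\le d-1.$$

All hypotheses of Proposition 3.1 hold once $r$ is small in terms of $\tau$. Since $hr^{-k}=r^{1/4}\le1$, the norm bound is independent of $r$ and $\tau$. The error is at least

$$\min_{Q_N}F-\max_{Q_1}F=1-O(r^\alpha)\ge\tfrac12.$$

This proves Theorem 2.1. ∎

In this example all local minimizers lie in $O$, where $f_0$ varies by $1+o(1)$ as $r\to0$. The diffusion therefore selects a local minimum whose value is within $o(1)$ of the *worst* one.

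## Appendix

We first prove Proposition 2.3, and then Theorem 2.2. By (2.3) and Itô's formula,

$$\frac{d}{dt}\,\mathbb E\,U_0(Z(t))\le-\tfrac12\mathbb E\,U_0(Z(t))+CT(t). \tag{A.1}$$

In particular, $\mathbb E\,U_0(Z(t))\to0$. Also $\mathbb E|Z(t)|^2$ is bounded, since $b_\kappa(z)\cdot z\le C-|z|^2$.

The next two lemmas allow any deterministic temperature, including a constant one. Time is counted from a stopping time, and probabilities are conditional on the past. The constants do not depend on the gain process.

**Lemma A.1.** *Let $(K,U)$ be a trap of height $u$, and let $0<\nu<u$. There are $C,t_1$ such that the following holds whenever the temperature is at most $\bar T$ and $\bar T$ is small.*

*(a) Starting in $K\cap\{U\le\nu\}$, the probability of meeting $\partial K$ within time $\ell$ is at most $(1+C\ell)e^{-(u-\nu)/\bar T}$.*

*(b) Starting in $K$, the probability of avoiding $\partial K$ up to time $t_1$ and having $U(Z(t_1))>2\nu$ is at most $3e^{-\nu/\bar T}$.*

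*Proof.* On $K$, the Itô drift of $\Phi=e^{U/\bar T}$ is at most $(H_\kappa U/\bar T+C)\Phi$. We have $H_\kappa U\le0$ on $K$, and $H_\kappa U\le-2a<0$ where $U\ge\nu$. For small $\bar T$, the drift is therefore bounded by each of

$$Ce^{\nu/\bar T}\qquad\text{and}\qquad\frac a{\bar T}\big(2e^{\nu/\bar T}-\Phi\big).$$

Optional stopping and the first bound give (a). With $t_1=u/a$, the second bound gives

$$\mathbb E[\Phi(Z(t_1));\ \partial K\text{ avoided}]\le1+2e^{\nu/\bar T}.$$

Markov's inequality gives (b). ∎

**Lemma A.2.** *Suppose $S(z,z')<\beta$, and let $D'$ be a neighbourhood of $z'$. There are a neighbourhood $D$ of $z$ and a time $t_2$ such that, if the temperature lies in $[T,2T]$ and $T$ is small, the process started in $D$ is in $D'$ at time $t_2$ with probability at least $e^{-\beta/T}$.*

*Proof.* Take a path $\zeta$ of duration $t_2$ and cost $\beta_0<\beta$. Use Girsanov's theorem to add the bounded adapted drift $v=\dot\zeta-b_{\kappa(t)}(\zeta)$. Call the new measure $\mathbb Q$ and its Brownian motion $\tilde B$.

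The fields $b_\kappa$ are uniformly Lipschitz. By Gronwall's inequality, for small $D$ we have $\mathbb Q(Z(t_2)\in D')\to1$ as $T\to0$. Also

$$\log\frac{d\mathbb P}{d\mathbb Q}=-\int\frac{v\cdot d\tilde B}{\sqrt{2T(t)}}-\int\frac{|v|^2}{4T(t)}dt.$$

The second integral is at most $\beta_0/T$, and the first has second moment at most $2\beta_0/T$. Hence $d\mathbb P/d\mathbb Q\ge2e^{-\beta/T}$ with $\mathbb Q$-probability tending to one. The claim follows. ∎

*Proof of Proposition 2.3.* Choose $\beta<\beta'<u$ and $0<\nu<u-\beta'$. Let $U_i$ be the function of the trap $K_i$, and put $D_i=K_i\cap\{U_i\le\nu\}$. This is a neighbourhood of $M_i$.

For large $t$, put

$$T=T(t),\qquad\ell=e^{\beta'/T}=(2+t)^{\beta'/c}=o(t).$$

We work on the interval $[t-(N+1)\ell,\ t]$. Its initial temperature $\bar T$ satisfies $1/T-1/\bar T\to0$. By (A.1), the process begins this interval in $D_0$ with probability tending to one.

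Fix $i<N$. Cover $M_i$ by finitely many neighbourhoods from Lemma A.2, each with target $D_{i+1}$. Their union contains $K_i\cap\{U_i\le2\nu'\}$ for some $\nu'>0$. Combining this with Lemma A.1(b) gives a fixed time $t_3$ with the following property: from anywhere in $K_i$, the process meets $\partial K_i\cup D_{i+1}$ within time $t_3$ with conditional probability at least $\frac12e^{-\beta/T}$.

Once the process has entered $D_i$, the probability that it meets neither set within time $\ell$ is thus at most

$$\big(1-\tfrac12e^{-\beta/T}\big)^{\lfloor\ell/t_3\rfloor}\to0.$$

By Lemma A.1(a), the probability that it meets $\partial K_i$ before time $t$ is $O(e^{-(u-\nu-\beta')/T})$, which also tends to zero. This last estimate holds for $i=N$ as well.

With probability tending to one, the process therefore enters $D_1,\dots,D_N$ in turn, and lies in $K_N$ throughout $[t-\ell,t]$. Apply Lemma A.1(b) on the last $t_1$ units of time, with an arbitrarily small $\nu$. It shows that $U_N(Z(t))\to0$ in probability, so $Z(t)\to z^\dagger$. ∎

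We turn to the upper bound. From now on $\kappa\equiv\tau$ and $b=b_\tau$. The equilibria of $b$ are the finitely many critical points of $f_0$.

Let $V(z,z')$ be the infimum of $\frac14\int|\dot\zeta-b(\zeta)|^2dt$ over paths from $z$ to $z'$. For an equilibrium $a$, let $W(a)$ be the least total $V$-cost of a spanning tree on the equilibria with all edges directed towards $a$.

We use the following theorem [12, Chapter 6, Theorems 4.1 and 4.2]. Consider a nondegenerate diffusion on a compact manifold. Suppose that every trajectory of its drift converges to one of finitely many equilibria, and that $V(a,z)+V(z,a)>0$ for every equilibrium $a$ and every $z\ne a$. Then, as the temperature tends to zero, the stationary law concentrates at the minimizers of $W$.

The next lemma transfers this to annealing. Results of this kind go back to [13], and we include a proof for our setting.

**Lemma A.3.** *For all sufficiently large $c$, $Z(t)$ converges in probability to the set of minimizers of $W$.*

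*Proof.* Every smooth $U$ satisfies

$$\tfrac14|\dot\zeta-b(\zeta)|^2\ge\tfrac d{dt}U(\zeta)-H_\tau U(\zeta). \tag{A.2}$$

We have $|\nabla_xf-\nabla f_0|\le L|y|$. So for small $\epsilon$, the function $U=\epsilon(f_0+L^2y^2)$ has $H_\tau U<0$ away from the equilibria. This and (A.2) give both hypotheses on the drift in the quoted theorem.

First keep the temperature $T$ fixed, and put $D=\{U_0\le1\}$. Given the process started at $z\in D$, adding $(1-t)(z'-z)$ produces a process started at $z'\in D$ with a bounded change of drift. By Girsanov's theorem, the laws at time 1 from $z$ and $z'$ have relative entropy at most $\beta/T$, for a constant $\beta>0$. By the Bretagnolle–Huber inequality, they can be coupled to agree with probability at least $\frac12e^{-\beta/T}$.

Let $\ell=\lceil e^{2\beta/T}\rceil$. By (A.1), two copies started in $D$ are both in $D$ for at least half of the integer times before $\ell$, with probability tending to one as $T\to0$. Attempting the coupling at those times shows that their laws at time $\ell$ are $o(1)$ apart in total variation, uniformly in the starting points.

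Next take $u>2\beta+1$. Embed $\{U_0\le u\}$ in a sphere, and extend the metric and drift so that the rest of the sphere flows inward from a single source. By (2.3) and (A.2), reaching $\{U_0=u\}$ from an original equilibrium costs at least $u$. For large $u$, the minimizers of $W$ are therefore unchanged.

With probability tending to one, the stationary process on the sphere is near these minimizers at times $0$ and $\ell$. By Lemma A.1(a), it also stays in $\{U_0<u\}$ in between, where it agrees with our process. The coupling now shows that, from any point of $D$, our process is near the minimizers at time $\ell$ with probability tending to one.

Finally, consider annealing with $c\ge4\beta$. Put $T=T(t)$, so that $\ell=O(\sqrt t)$. Choose $t_0$ with $\int_{t_0}^tT(s)/T\,ds=\ell$, and use this integral as a new clock. In that clock the temperature is $T$ and the drift is $(1+O(\ell/t))b$. The relative entropy with respect to the process at fixed temperature is $O(\ell^3/(t^2T))$, which tends to zero. Since $Z(t_0)\in D$ with probability tending to one, the lemma follows. ∎

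*Proof of Theorem 2.2.* Let $V_0$ and $W_0$ be the corresponding quantities for the drift $-\nabla f_0$ in $\mathbb R^d$. Using only feasible paths gives $V\le V_0$ between equilibria.

For the reverse comparison, take any path $(x(t),y(t))$ between equilibria. Since $y$ vanishes at both ends, $\int(\dot y+\tau y)^2\ge\tau^2\int y^2$. By the Cauchy–Schwarz inequality,

$$|\dot x+\nabla f_0|^2\le\big(|\dot x+\nabla_xf|+L|y|\big)^2\le\big(1+L^2\tau^{-2}\big)\big(|\dot x+\nabla_xf|^2+\tau^2y^2\big).$$

Therefore

$$W\le W_0\le(1+L^2\tau^{-2})\,W. \tag{A.3}$$

Reversing paths shows that $m(a,a')=f_0(a)+V_0(a,a')$ is symmetric. A tree directed towards $a$ has $V_0$-cost

$$\sum_{\text{edges}}m-\sum_{a'\ne a}f_0(a').$$

Hence $W_0-f_0$ is constant on the equilibria. If $a$ minimizes $W$ and $a^*$ minimizes $f_0$, then (A.3) gives

$$f_0(a)-P^*=W_0(a)-W_0(a^*)\le L^2\tau^{-2}\,W_0(a^*). \tag{A.4}$$

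It remains to bound $W_0(a^*)$. Let $\mathcal N(t)$ be the number of components of $\{f_0\le t\}$. Join two critical points whenever a gradient trajectory connects them. For such an edge, $m$ is the larger of the two critical values.

By Morse theory, the part of this graph at levels up to $t$ has $\mathcal N(t)$ components. A minimum spanning tree thus has $\#\{a:f_0(a)\le t\}-\mathcal N(t)$ edges of weight at most $t$. Substituting this tree into the cost formula yields

$$W_0(a^*)\le\int_{P^*}^\infty\big(\mathcal N(t)-1\big)\,dt. \tag{A.5}$$

The integral is the total length of the finite bars in the degree zero persistence barcode of $f_0$. It is unchanged by restricting $f_0$ to the closed unit ball, because $f_0=|x|^2/2$ outside.

By [16, Theorem 1.12], a nonnegative $C^k$ function $\phi$ on a compact $d$-manifold, possibly with boundary, has at most $C_1(\|\phi\|_{C^k}/\epsilon)^{d/k}+C_2$ bars longer than $\epsilon$. The constants depend only on the manifold and $k$. Apply this to $f_0+L$ on the ball, where the finite bars have length at most $2L+1$. Since $k>d$, the bound is integrable in $\epsilon$ near zero. So (A.5) is at most a constant depending only on $d$, $k$ and $L$. The theorem follows from (A.4) and Lemma A.3. ∎
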